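\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\ty}{\widetilde{\mathbf{y}}}
\newcommand{\RSS}{\mathrm{RSS}}

\begin{document}

\begin{center}
{\Large\bf Linear screening for high-dimensional computer experiments with a run size of optimal order}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{6mm}\noindent{\bf Abstract}\quad
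Linear screening ranks subsets of the inputs of a nonlinear simulator by the residual sum of squares of a linear fit. Li, Chen, and Xiong (2020) showed that, under simple random sampling, every subset containing the active inputs eventually fits better than every subset of the same size that misses one. We prove this conclusion, for the same criterion, with a run size of optimal order. Let $p$ be the number of inputs, $B$ the range of the simulator, and $\tau$ its weakest active linear effect. For a fixed subset size, order $(B/\tau)\log p$ runs suffice, whereas the earlier conditions involve the fourth power of $B$. No nonadaptive design and no screening rule can improve this order, and under random or Latin hypercube sampling every rule needs order $(B/\tau)^2\log p$ runs. The gain comes from a randomized supersaturated design on which all nonlinear effects of the active inputs are exactly orthogonal to all $p$ columns. We assume neither smoothness nor bounded variation, and the numbers of active and retained inputs may grow. A five-level version of the design also removes the assumption that the active inputs have nonzero linear effects.

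\vspace{6mm}\noindent{\bf KEY WORDS:} Anti-concentration, best subset regression, group screening, minimax run size, supersaturated design.

\section{Introduction}

An expensive simulator can often be run fewer times than it has inputs. The first task is then to discard most of the inputs while keeping all those that matter. Tools for this task include one-at-a-time plans (Morris 1991), group screening (Watson 1961; Moon, Dean, and Santner 2012), and marginal ranking (Fan and Lv 2008). For regression models, Xiong (2014) and Xu and Chen (2014) showed that one can instead compare subsets of a given size $M$ by how well they fit the data.

Li, Chen, and Xiong (2020), abbreviated LCX below, carried this principle over to a deterministic nonlinear simulator that is uniformly close to a function of $p_0$ of its $p$ inputs. Their Theorems 2 and 4 state that every $M$-subset containing these inputs has a smaller \emph{linear} residual sum of squares than every $M$-subset that does not. The first theorem assumes bounds on the discrepancy of the design. The second verifies those bounds for simple random sampling with $p_0$ and $M$ fixed. Both need control of the Hardy--Krause variation, and both need each active input to have covariance at least $\tau$, in absolute value, with the output. With $\tau$ constant and $B$ the range of the simulator, the conditions of the second theorem force the run size $n$ to be of larger order than $B^4\log p$. LCX also point out that no choice of basis function lets their method detect the inputs of $(x_1-1/2)(x_2-1/2)$.

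For linear models with independent errors, the theory of best subsets is much sharper. Guo, Zhu, and Fan (2020, Theorem 2.3) obtain sure screening once a margin, quadratic in the coefficients, exceeds a multiple of $\sigma^2\log p/n$, where $\sigma$ is the noise level. Roy, Tewari, and Zhu (2022) find the sharp constant for exact recovery, and Gao and Aragam (2025) find the minimax sample size for dependent Gaussian designs. If the nonlinear part of a simulator is treated as noise, these results correspond to $(B/\tau)^2\log p$ runs.

The nonlinear part of a deterministic simulator is not noise, however, and a design can cancel it. We keep the criterion and the conclusion of LCX, change the design, and prove the following. The orders quoted are for fixed $p_0$, $M$, and error probability.
\begin{itemize}
\item Order $(B/\tau)\log p$ runs suffice for every bounded measurable simulator that is nearly sparse (Theorems \ref{thm:main} and \ref{thm:asy}). The bound is nonasymptotic and allows $p_0$ and $M$ to grow.
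\item The same order suffices when the covariance condition is replaced by a lower bound on how much the output depends on each active input (Theorem \ref{thm:inf}). This covers pure interactions.
\item The order is optimal among all nonadaptive designs and all screening rules. Random and Latin hypercube sampling need order $(B/\tau)^2\log p$, so the change of design cannot be avoided (Theorems \ref{thm:low} and \ref{thm:srs}).
\end{itemize}

Several ingredients have precedents. Li and Duan (1989) showed that a linearity condition on the conditional means of the predictors protects least squares against nonlinearity. Our design gives an exact finite-sample form of such protection with $p\gg n$. Its correlation pattern is that of the group-orthogonal supersaturated designs of Jones et al.\ (2020); see also the Kronecker constructions of Bingham, Sitter, and Tang (2009). Isolating relevant variables by a random partition is standard in junta testing (Fischer et al.\ 2004; Blais 2009) and in recovery from point queries (DeVore, Petrova, and Wojtaszczyk 2011; Tyagi and Vyb\'iral 2018). Those works use procedures built for the purpose, and in junta testing a cost inversely proportional to the influence is familiar. Our point is that ordinary linear least squares attains such a cost. Finally, a random shift of the input distribution is known to create first-order effects for Boolean juntas and Gaussian single-index models (Arpe and Mossel 2008; Kalai, Samorodnitsky, and Teng 2009; Cornacchia, Mikulincer, and Mossel 2025). We use that idea in Section \ref{sec:other}.

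Section \ref{sec:design} introduces the design and its orthogonality property. Section \ref{sec:valid} states the main theorem, and Section \ref{sec:other} removes the covariance condition. Section \ref{sec:low} gives the lower bounds, and Section \ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Best linear approximation on a grouped design}\label{sec:design}

Let $y=f(\x)$, where $f$ is a bounded Borel function on $[0,1]^p$, and write $Z_p=\{1,\ldots,p\}$. A design is an $n\times p$ matrix $\X$ with entries in $[0,1]$, and $\y$ is the vector of values of $f$ at its rows. The unknown active set $\A_0\subset Z_p$ has $p_0$ elements, where $1\leqslant p_0\leqslant M<p$. The letter $C$ denotes a positive absolute constant that may change from line to line.

\begin{assumption}\label{as:sparse}
There are a function $\tf$ of $\x_{\A_0}$ and numbers $\eta\geqslant0$ and $B>0$ such that
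\[
\sup|f-\tf|\leqslant\eta,\qquad \sup\tf-\inf\tf\leqslant B.
\]
Moreover, for some $1\leqslant d\leqslant p_0$ we have $\tf=\sum_{u\subset\A_0,\,|u|\leqslant d}f_u$, where each $f_u$ is a bounded Borel function of $\x_u$.
\end{assumption}

With $d=p_0$ the interactions are unrestricted, which is the setting of LCX. A smaller $d$ only improves our bounds. The number of terms in the sum is
\[
\Lambda=\sum_{i=0}^d\binom{p_0}{i}\leqslant\min\{2^{p_0},(p_0+1)^d\}.
\]
Let $\RSS(\A)$ be the residual sum of squares of the least squares fit of $\y$ on $(\one,\X_\A)$. Let $\mathcal U_0$ be the family of $M$-subsets of $Z_p$ that contain $\A_0$, and $\mathcal U_1$ the family of the other $M$-subsets. The conclusion of LCX is
\begin{equation}\label{sep}
\max_{\A\in\mathcal U_0}\RSS(\A)<\min_{\A\in\mathcal U_1}\RSS(\A).
\end{equation}

Our design divides the inputs into $q$ groups. Each group owns two columns, called \emph{slots}, of a regular fractional factorial over the field $\F_K$. The factorial is run $L$ times, and each time every input occupies one of the two slots of its group. The whole array is repeated for $N$ choices of the numerical levels.

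\begin{definition}\label{def:design}
Fix a prime $K$ and positive integers $q,r,L,N$. For each $g\in Z_q$, take a center $\mu_g$ and nonconstant level vectors $v_{1g},\ldots,v_{Ng}:\F_K\to[0,1]$ such that
\begin{equation}\label{center}
K^{-1}\sum_{t\in\F_K}v_{ig}(t)=\mu_g,\qquad i\in Z_N.
\end{equation}
Draw the following uniformly, independently of each other and of the centers and levels: a group $h(k)\in Z_q$ and a sign vector $\beps_k=(\epsilon_{\ell k})_{\ell\in Z_L}\in\{\pm1\}^L$ for each input $k$, and a generator $\mathbf c_s\in\F_K^r$ for each slot $s\in Z_q\times\{\pm1\}$. Put $s_\ell(k)=(h(k),\epsilon_{\ell k})$. The grouped design has $n=NLK^r$ runs, indexed by $(i,\ell,\mathbf a)\in Z_N\times Z_L\times\F_K^r$, with entries
\[
x_{(i,\ell,\mathbf a),k}=v_{i,h(k)}\big(\mathbf a'\mathbf c_{s_\ell(k)}\big).
\]
\end{definition}

We use $K=2$ or $K=5$. Given $\delta\in(0,1)$, we always take
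\begin{equation}\label{par}
q=\Big\lceil\frac{2p_0^2}{\delta}\Big\rceil,\quad
r=\Big\lceil\log_K\frac{16q^2(2K)^d\Lambda}{\delta}\Big\rceil,\quad
L=\Big\lceil16M\log\frac{4p}{M}+8\log\frac4\delta\Big\rceil .
\end{equation}
Upper bounds for $p_0$ and $d$ may be used in their place. The run size is $Nn_0$, where
\begin{equation}\label{n0}
n_0=LK^r\leqslant C\delta^{-4}p_0^4(2K)^d\Lambda\,M\log(4p/M).
\end{equation}

Let $\ty$ be the vector of values of $\tf$ on the design. For $j\in\A_0$, define the main effect contrasts
\begin{equation}\label{W}
W_{ij}=K^{-p_0}\sum_{\mathbf t\in\F_K^{\A_0}}\big\{v_{i,h(j)}(t_j)-\mu_{h(j)}\big\}\,\tf\Big(\big(v_{i,h(k)}(t_k)\big)_{k\in\A_0}\Big),\qquad
W_j=\frac1N\sum_{i=1}^NW_{ij}.
\end{equation}
By \eqref{center}, adding a constant to $\tf$ does not change $W_{ij}$, so $|W_{ij}|\leqslant B$.

The design also makes a search over subsets unnecessary. By \emph{groupwise ranking} we mean the following $O(np)$ computation: in each group keep the input with the largest absolute sample covariance with $\y$, and order the kept inputs by the same quantity. It \emph{succeeds} if the first $p_0$ of them form $\A_0$.

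\begin{theorem}\label{thm:exact}
Under Assumption \ref{as:sparse}, there is an event $\Ev$ with $P(\Ev)\geqslant1-3\delta/4$, determined by the groups, signs, and generators, on which the active inputs lie in distinct groups and the following hold.
\begin{enumerate}
\item[(a)] The matrix $(\one,\X_\A)$ has full column rank whenever $|\A|\leqslant M$.
\item[(b)] The residual of the least squares fit of $\ty$ on $(\one,\X_{\A_0})$ is orthogonal to all $p$ columns of $\X$.
\item[(c)] If $|W_j|>14\eta$ for all $j\in\A_0$, then \eqref{sep} holds and groupwise ranking succeeds.
\end{enumerate}
\end{theorem}

Part (b) says that, on the design, the best linear approximation (BLA) of $\tf$ by all $p$ inputs is attained by the active ones. Inactive inputs cannot improve the fit at all, however large or rough the nonlinear part is. As a result, (c) does not ask $W_j$ to be an accurate estimate of anything. It only asks $W_j$ to avoid a small interval around zero, which takes far fewer runs.

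\section{Validity of linear screening}\label{sec:valid}

In this section we keep the condition of LCX that the active inputs appear in the BLA of $f$ over the cube, whose $j$th coefficient is $12\int(x_j-1/2)f(\x)\,d\x$. Since $B$ is only an upper bound, we assume $0<\tau\leqslant B$ throughout.

\begin{assumption}\label{as:cov}
For each $j\in\A_0$, $\left|\int_{[0,1]^p}(x_j-1/2)f(\x)\,d\x\right|\geqslant\tau$.
\end{assumption}

The \emph{two-level design} is the grouped design with $K=2$, $\mu_g=1/2$, and $v_{ig}=(\xi_{ig},1-\xi_{ig})$, where the $\xi_{ig}$ are independent and uniform on $[0,1]$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:sparse} and \ref{as:cov}, for the two-level design, \eqref{sep} holds and groupwise ranking succeeds with probability at least
\begin{equation}\label{mainbound}
1-\frac{3\delta}{4}-\frac{Cp_0}{\tau}\Big(\eta+\frac BN\Big).
\end{equation}
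In particular, there is an absolute constant $C_0$ such that this probability is at least $1-\delta$ whenever
\begin{equation}\label{runs}
\eta\leqslant\frac{\delta\tau}{C_0p_0}\qquad\text{and}\qquad
n\geqslant C_0\,\delta^{-5}p_0^5\,4^d\Lambda\;\frac B\tau\,M\log\frac{4p}{M}.
\end{equation}
\end{theorem}

In the next statement $n$ is a budget of runs, and all other quantities may depend on it.

\begin{theorem}\label{thm:asy}
Suppose that Assumptions \ref{as:sparse} and \ref{as:cov} hold and that, as $n\to\infty$,
\begin{equation}\label{asy}
\frac{p_0\eta}{\tau}\to0,\qquad \frac{p_0^5\,4^d\Lambda\,BM\log(4p/M)}{n\tau}\to0.
\end{equation}
Then there are two-level designs with at most $n$ runs for which
\[
P\Big(\max_{\A\in\mathcal U_0}\RSS(\A)<\min_{\A\in\mathcal U_1}\RSS(\A)\Big)\to1.
\]
For fixed $p_0$ and $M$, condition \eqref{asy} reduces to $\eta=o(\tau)$ and $B\log p=o(n\tau)$.
\end{theorem}

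To compare this with Theorem 4 of LCX, let $p_0$, $M$, and $\tau$ be fixed, let $p\geqslant M+p_0$, and let $B=\sup\tf-\inf\tf$. Their Assumption 6 implies $\eta\to0$, $\eta C_{4n}\to0$, and $(C_{2n}C_{4n})^2\log p=o(n)$. Here $C_{2n}=\sup|f|$, and $C_{4n}$ is the largest uniform distance between $\tf$ and the BLA based on a set in $\mathcal U_1$. We have $B\leqslant2C_{2n}+2\eta$, and a set disjoint from $\A_0$ shows that $B\leqslant 2C_{4n}$. Their conditions therefore imply
\begin{equation}\label{lcx}
\eta B\to0\qquad\text{and}\qquad B^4\log p=o(n),
\end{equation}
and they also restrict the growth of several Hardy--Krause variations. Theorem \ref{thm:asy} needs only $\eta\to0$ and $B\log p=o(n)$.

Theorem \ref{thm:asy} also covers regimes outside that setting. For fixed $p_0$, $M$, and $B$, it allows any $\tau$ of larger order than $(\log p)/n$, which is the square of the usual threshold $\{(\log p)/n\}^{1/2}$. For fixed $p_0$ and $B/\tau$, it allows any $M=o(n/\log p)$. The number $p_0$ may grow like a small power of $n$ if $d$ is bounded, and like a small multiple of $\log n$ in general.

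A condition of the form $\eta\leqslant C\tau$ is necessary. Indeed, $f=12\tau(x_1+\cdots+x_{p_0+1})$ satisfies both assumptions with $\eta=6\tau$ for two different choices of $\A_0$, and \eqref{sep} cannot hold for both.

\section{Use of other levels}\label{sec:other}

Assumption \ref{as:cov} excludes functions such as $10(x_1-1/2)^2$ and $(x_1-1/2)(x_2-1/2)$. LCX treat the first by changing the basis function, and prove that no additive model detects the second under the uniform distribution. We keep the linear basis and change the levels.

Let $\x^{j\to t}$ be $\x$ with its $j$th coordinate replaced by $t$, and define the influence
\[
I_j(f)=\int_{[0,1]^p}\int_0^1\big|f(\x)-f(\x^{j\to t})\big|\,dt\,d\x .
\]

\begin{assumption}\label{as:inf}
For each $j\in\A_0$, $I_j(f)\geqslant\tau$.
\end{assumption}

Since $\iint(x_j-1/2)f(\x^{j\to t})\,dt\,d\x=0$, the integral in Assumption \ref{as:cov} is at most $I_j(f)/2$ in absolute value. Thus Assumption \ref{as:inf} is weaker. It only quantifies the statement that input $j$ matters, because $I_j(f)=0$ exactly when $f$ agrees almost everywhere with a function free of $x_j$.

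The \emph{five-level design} is the grouped design with $K=5$ and the following levels. The centers $\mu_g$ are independent and uniform on $[2/5,3/5]$. Independently for each $(i,g)$, draw independent uniform $\xi_1,\xi_2\in[0,1]$, put
\[
\xi_3=(\xi_1+\xi_2)/2,\qquad \xi_4=(5\mu_g-\xi_1-\xi_2)/3,
\]
and let a fair coin choose between
\begin{equation}\label{five}
v_{ig}=(\xi_1,\xi_2,\xi_4,\xi_4,\xi_4)\qquad\text{and}\qquad v_{ig}=(\xi_3,\xi_3,\xi_4,\xi_4,\xi_4).
\end{equation}
Both vectors have entries in $[0,1]$, satisfy \eqref{center}, and are almost surely nonconstant.

\begin{theorem}\label{thm:inf}
Under Assumptions \ref{as:sparse} and \ref{as:inf}, for the five-level design, \eqref{sep} holds and groupwise ranking succeeds with probability at least
\begin{equation}\label{infbound}
1-\frac{3\delta}{4}-C^dp_0\Lambda\left(\frac{\eta\sqrt N+B/N}{\tau}\right)^{1/2}.
\end{equation}
In particular, there is an absolute constant $C_1$ with the following property. If $\eta\leqslant(\delta/\Lambda)^{C_1}\tau^{3/2}B^{-1/2}$, then this probability is at least $1-\delta$ for a choice of $N$ with
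\[
n\leqslant(\Lambda/\delta)^{C_1}\,\frac B\tau\,M\log\frac{4p}{M}.
\]
\end{theorem}

For fixed $p_0$ and $M$, letting $\delta\to0$ slowly gives \eqref{sep} with probability tending to one as soon as $\eta^2B=o(\tau^3)$ and $B\log p=o(n\tau)$. For constant $\tau$, these conditions are still weaker than \eqref{lcx}.

The two kinds of randomness in the levels have different roles. The difference between the two vectors in \eqref{five} responds to curvature, and the random centers expose multilinear interactions. For $f=(x_1-1/2)(x_2-1/2)$, for example, the fitted coefficients of $x_1$ and $x_2$ on $\Ev$ are exactly $\mu_{h(2)}-1/2$ and $\mu_{h(1)}-1/2$.

\section{Lower bounds on the run size}\label{sec:low}

A \emph{screening procedure} consists of a design with $n$ runs, chosen before any output is seen, and a rule that returns a set $\widehat\A$ of at most $M$ inputs. Both may be randomized, and the rule need not involve a linear model. Let $\mathcal F$ be the class of infinitely differentiable $f:[0,1]^p\to[0,B]$ that satisfy Assumptions \ref{as:sparse} and \ref{as:cov}, with $\eta=0$ and $d=2$, for some $\A_0$ of size $p_0$.

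\begin{theorem}\label{thm:low}
Let $2\leqslant p_0\leqslant M<p-p_0+1$ and $\tau\leqslant B/(33p_0)$.
\begin{enumerate}
\item[(a)] Every screening procedure satisfies
\[
\inf_{f\in\mathcal F}P(\A_0\subset\widehat\A)\leqslant\frac{46\,n\tau/B+\log2}{\log\{(p-p_0+1)/M\}}.
\]
\item[(b)] If the $n$ entries of the first column of $\X$ are almost surely distinct, then
\[
\inf_{f\in\mathcal F}P(\A_0\subset\widehat\A)\leqslant\frac{324\,n\tau^2/B^2+\log2}{\log\{(p-p_0+1)/M\}}.
\]
\end{enumerate}
\end{theorem}

Under \eqref{sep}, the best-fitting $M$-subset contains $\A_0$. Hence, for fixed $p_0\geqslant2$, $M$, and $\delta$ and for large $p$, the minimax run size for \eqref{sep} has exact order $(B/\tau)\log p$, under either Assumption \ref{as:cov} or Assumption \ref{as:inf}. In this sense nothing is lost by fitting a linear model. Part (b) applies to simple random sampling and to every Latin hypercube design.

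The functions used for (b) oscillate rapidly. The next theorem shows that, for least squares under random sampling, the same barrier already appears for a quadratic polynomial.

\begin{theorem}\label{thm:srs}
Fix $2\leqslant p_0\leqslant M$, let the entries of $\X$ be independent and uniform on $[0,1]$, and let
\[
f(\x)=B(x_1-1/2)^2+12\tau(x_1+\cdots+x_{p_0}).
\]
If $n,p\to\infty$ and $n\tau^2/B^2=o(\min\{n,\log p\})$, then the probability of \eqref{sep} tends to zero.
\end{theorem}

On the two-level design, the contrast $W_{1j}$ of this function is, on $\Ev$, a polynomial in the $\xi_{1g}$ with nonzero mean. It is therefore almost surely nonzero. By Theorem \ref{thm:exact} with $N=1$, order $\log p$ runs then give \eqref{sep} with probability at least $1-\delta$, for every $\tau>0$.

\section{Discussion}\label{sec:disc}

With a suitable design, linear screening needs neither regularity nor nonzero linear effects, and its run size has the optimal order in $B/\tau$ and $p$. We do not claim that the dependence on $p_0$, $d$, $M$, or $\delta$ is optimal, nor that the condition on $\eta$ in Theorem \ref{thm:inf} is. The lower bounds do not cover sequential designs. The constants in \eqref{par} were chosen for short proofs and are too large for small experiments, and we have not studied the designs numerically. Finally, the gain relies on the simulator being deterministic and, as in LCX, nearly sparse in the uniform norm.

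\section*{Appendix}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Lemmas}

In the first three lemmas, $Y_1,Y_2,\ldots$ are independent and identically distributed, and $S_N=Y_1+\cdots+Y_N$.

\begin{lemma}[Nagaev 1965; Petrov 1975, Chapter V]\label{lem:nagaev}
If $EY_1=\theta$ and $\mathrm{Var}(Y_1)=\sigma^2\in(0,\infty)$, then for all real $x$,
\[
\left|P\Big(\frac{S_N-N\theta}{\sigma\sqrt N}\leqslant x\Big)-\Phi(x)\right|\leqslant\frac{C\,E|Y_1-\theta|^3}{\sigma^3\sqrt N(1+|x|)^3},
\]
where $\Phi$ is the standard normal distribution function.
\end{lemma}

\begin{lemma}[Esseen 1968; Petrov 1975, Chapter III]\label{lem:esseen}
For $\lambda>0$, let $D(\lambda)=E\min\{1,(Y_1-Y_2)^2/\lambda^2\}$. Then
$\sup_xP(x\leqslant S_N\leqslant x+\lambda)\leqslant C\{ND(\lambda)\}^{-1/2}$.
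\end{lemma}

\begin{lemma}\label{lem:ball}
If $|Y_1|\leqslant B$ and $t\geqslant0$, then
\begin{align}
P(|S_N|\leqslant Nt)&\leqslant C\,\frac{t+B/N}{|EY_1|},\label{ball1}\\
P(|S_N|\leqslant Nt)&\leqslant C\left(\frac{t\sqrt N+B/N}{E|Y_1|}\right)^{1/2}.\label{ball2}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{ball1} we may assume that $\theta=EY_1>0$, that $t\leqslant\theta/2$, and that $\sigma^2=\mathrm{Var}(Y_1)>0$. Put $z=\theta\sqrt N/\sigma$. The event says that $(S_N-N\theta)/(\sigma\sqrt N)$ lies in an interval of length $2zt/\theta$ contained in $(-\infty,-z/2]$. We have $E|Y_1-\theta|^3\leqslant2B\sigma^2$ and $1/(\sigma\sqrt N)=z/(N\theta)$. Apply Lemma \ref{lem:nagaev} at both endpoints, taking a left limit at the lower one. The probability is at most
\[
\frac{2t}{\theta}\,ze^{-z^2/8}+\frac{CB}{N\theta}\,\frac{z}{(1+z/2)^3}.
\]
Both functions of $z$ are bounded, which proves \eqref{ball1}.

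For \eqref{ball2} put $\theta=E|Y_1|$, which we may assume positive. If $|EY_1|\geqslant\theta/2$, use \eqref{ball1} and $\min\{1,x\}\leqslant\sqrt x$. Otherwise $E|Y_1-Y_2|\geqslant E|Y_1-EY_1|\geqslant\theta/2$. Splitting $E|Y_1-Y_2|$ according to whether $|Y_1-Y_2|\leqslant\lambda$ gives
\[
\theta/2\leqslant\lambda D(\lambda)^{1/2}+2BD(\lambda).
\]
One of the two terms is at least $\theta/4$, so $D(\lambda)^{-1/2}\leqslant4\lambda/\theta+(8B/\theta)^{1/2}$. Lemma \ref{lem:esseen} with $\lambda\downarrow2Nt$ bounds the probability by $C[t\sqrt N/\theta+\{B/(N\theta)\}^{1/2}]$. Using $\min\{1,x\}\leqslant\sqrt x$ again gives \eqref{ball2}.
\end{proof}

Call a set of slots \emph{admissible} if it is a singleton, or if it has the form $\{(h(j),\sigma_j):j\in u\}$ with $u\subset\A_0$, $|u|\leqslant d$, and $\sigma_j\in\{\pm1\}$.

\begin{lemma}\label{lem:event}
With the parameters \eqref{par}, the following hold together with probability at least $1-3\delta/4$.
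\begin{enumerate}
\item[(E1)] The map $h$ is injective on $\A_0$.
\item[(E2)] For every admissible set $T$ and every slot $s$, the generators of the slots in $T\cup\{s\}$ are linearly independent over $\F_K$.
\item[(E3)] For every $k\in Z_p$ and $\A\subset Z_p\setminus\{k\}$ with $|\A|\leqslant M$, the squared Euclidean distance from $\beps_k$ to the real span of $\{\beps_m:m\in\A\}$ is at least $L/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition (E1) fails with probability at most $p_0^2/(2q)\leqslant\delta/4$.

Condition on $h$. Subsets of admissible sets are admissible. Hence (E2) holds if, for all admissible $T$ and all $s\notin T$, the vector $\mathbf c_s$ is outside the span of the generators of $T$. There are at most $2q+2^d\Lambda\leqslant2q\,2^d\Lambda$ admissible sets, each with at most $d$ elements, and there are $2q$ slots. So (E2) fails with probability at most $4q^22^d\Lambda K^{d-r}\leqslant\delta/4$.

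Let $\mathbf P$ be a fixed orthogonal projection of rank at most $M$, and let $\mathbf g$ be an independent standard Gaussian vector in $\mathbb R^L$. Since $\cosh x\leqslant e^{x^2/2}$,
\[
E\exp(\|\mathbf P\beps_k\|^2/4)=E\exp(\beps_k'\mathbf P\mathbf g/\sqrt2)\leqslant E\exp(\|\mathbf P\mathbf g\|^2/4)\leqslant2^{M/2}.
\]
Thus $P(\|\mathbf P\beps_k\|^2>L/2)\leqslant2^{M/2}e^{-L/8}$. It suffices to check (E3) for $|\A|=M$. Conditioning on the other sign vectors and taking a union bound, we see that (E3) fails with probability at most
\[
p\binom pM2^{M/2}e^{-L/8}\leqslant(4p/M)^{2M}e^{-L/8}\leqslant\delta/4.\qedhere
\]
\end{proof}

The last two lemmas concern the five-level design. For a level vector $v$ drawn as in \eqref{five} with center $\mu$, and a function $\phi$ on $[0,1]$, put $\nu\phi=\frac15\sum_t\phi(v(t))$. Let $\Pi\phi$ be the BLA of $\phi$ on $[0,1]$, with slope $\beta(\phi)=12\int_0^1(x-1/2)\phi(x)\,dx$, and put
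\[
R_\mu\phi=\phi-\beta(\phi)(x-\mu)=\phi-\Pi\phi+(\Pi\phi)(\mu).
\]
The norm $\|\cdot\|_1$ is the $L^1$ norm for Lebesgue measure on the relevant unit cube.

\begin{lemma}\label{lem:one}
For every $\mu\in[2/5,3/5]$ and every bounded Borel $\phi$, we have $\|R_\mu\phi\|_1\leqslant C\,E(|\nu\phi|\mid\mu)$.
\end{lemma}

\begin{proof}
Fix $\mu$ and put $J\phi=\phi(\xi_1)+\phi(\xi_2)-2\phi(\xi_3)$. We first show that
\begin{equation}\label{whitney}
\|\phi-\Pi\phi\|_1\leqslant C\,E|J\phi|.
\end{equation}
This is a form of Whitney's inequality (DeVore and Lorentz 1993), and we include a short proof. The operator $J$ is bounded on $L^1$ and annihilates affine functions. If \eqref{whitney} fails, there are $\phi_m$ with $\Pi\phi_m=0$, $\|\phi_m\|_1=1$, and $E|J\phi_m|\to0$. Averaging over $\xi_2$ and using $\int\phi_m=0$ gives $\|\phi_m-T\phi_m\|_1\to0$, where
\[
T\phi(x)=4\int_{x/2}^{(x+1)/2}\phi(t)\,dt .
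\]
The functions $T\phi_m$ are bounded by $4$ and have total variation at most $4$. By Helly's selection theorem, a subsequence of $T\phi_m$, and hence of $\phi_m$, converges in $L^1$ to some $\phi$. Then $\phi=T\phi$ almost everywhere, so we may take $\phi$ continuous. Also $J\phi=0$, so $\phi$ is affine. This contradicts $\Pi\phi=0$ and $\|\phi\|_1=1$.

The values of $\nu\phi$ for the two vectors in \eqref{five} differ by $J\phi/5$, so $E|J\phi|\leqslant10E|\nu\phi|$. Next, \eqref{center} gives $(\Pi\phi)(\mu)=\nu(\Pi\phi)=\nu\phi-\nu(\phi-\Pi\phi)$. Each of $\xi_1,\ldots,\xi_4$ has density at most $3$, and therefore
\[
|(\Pi\phi)(\mu)|\leqslant E|\nu\phi|+3\|\phi-\Pi\phi\|_1.
\]
Together with \eqref{whitney}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:many}
Let $u$ be a finite set, let $j\in u$, and let $F$ be a bounded Borel function on $[0,1]^u$ with $I_j(F)>0$. Let $(\mu_k,\nu_k)$, $k\in u$, be independent copies of $(\mu,\nu)$, with $\mu$ uniform on $[2/5,3/5]$ and $\nu_k$ acting on the variable $x_k$. Put
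\[
\theta_u(F)=E\Big(\Big|\Big(\prod_{k\in u}\nu_k\Big)\{(x_j-\mu_j)F\}\Big|\ \Big|\ (\mu_k)_{k\in u}\Big).
\]
Then $E\big[\{I_j(F)/\theta_u(F)\}^{1/2}\big]\leqslant C^{|u|}$.
\end{lemma}

\begin{proof}
Write $R_k$ for $R_{\mu_k}$ acting on $x_k$. Operators acting on different variables commute. Put $G=(\prod_{k\ne j}R_k)F$. Apply Lemma \ref{lem:one} to one variable at a time, holding the other variables and level vectors fixed, and use Fubini's theorem. This gives
\[
C^{|u|}\theta_u(F)\geqslant\|R_j\{(x_j-\mu_j)G\}\|_1=\|(x_j-\mu_j)(G-G_0)\|_1,
\]
where $G_0$, the slope of $(x_j-\mu_j)G$ in $x_j$, does not depend on $x_j$. Let
\[
\Delta G(\x,t)=G(\x)-G(\x^{j\to t}),\qquad \rho=\min\{|x_j-\mu_j|,|t-\mu_j|\}.
\]
Then $\|\Delta G\|_1=I_j(G)$. Since $\Delta G=\Delta(G-G_0)$, the triangle inequality yields
\begin{equation}\label{step1}
\|\rho\,\Delta G\|_1\leqslant2C^{|u|}\theta_u(F).
\end{equation}

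We shall use the bound $\sup_xE|x-\mu|^{-1/2}=20/\sqrt{10}<7$. The function $G$ does not depend on $\mu_j$. If $I_j(G)>0$, Jensen's inequality for the probability density $|\Delta G|/I_j(G)$ gives
\begin{equation}\label{step2}
E_{\mu_j}\left[\left\{\frac{I_j(G)}{\|\rho\,\Delta G\|_1}\right\}^{1/2}\right]\leqslant\sup_{x_j,t}E_{\mu_j}\rho^{-1/2}\leqslant14.
\end{equation}

Now let $k\ne j$, and let $H$ be a fixed bounded Borel function with $I_j(H)>0$. Let $V$ be the slope of $\Delta H$ in $x_k$, and put $\psi(m)=\|\Delta H-(x_k-m)V\|_1$. Then $\psi(\mu_k)=I_j(R_kH)$. Let $m_*$ minimize the continuous function $\psi$ on $[2/5,3/5]$. For $m\ne m_*$ in this interval,
\[
|m-m_*|\,\|V\|_1\leqslant\psi(m)+\psi(m_*)\leqslant2\psi(m),
\]
and so $I_j(H)\leqslant\psi(m)+\|V\|_1\leqslant3\psi(m)/|m-m_*|$. Hence $I_j(R_kH)>0$ almost surely, and
\[
E_{\mu_k}\big[\{I_j(H)/I_j(R_kH)\}^{1/2}\big]\leqslant7\sqrt3<14.
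\]
Applying this to each $k\ne j$ in turn, conditionally on the centers already used, gives $E[\{I_j(F)/I_j(G)\}^{1/2}]\leqslant14^{|u|-1}$. The lemma follows from this bound, \eqref{step1}, and \eqref{step2}.
\end{proof}

\subsection{Proofs of theorems}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $\Ev$ be the event in Lemma \ref{lem:event}, and suppose that it occurs. Fix $(i,\ell)$ and let $\mathbf a$ be uniform on $\F_K^r$. For linearly independent generators, the variables $\mathbf a'\mathbf c_s$ are independent and uniform on $\F_K$. By (E2) and \eqref{center}, column $k$ has mean $\mu_{h(k)}$ on these $K^r$ runs, and columns in different slots are uncorrelated on them.

Let $\z_k$ be column $k$ minus $\mu_{h(k)}\one$, and put
\[
w_g=\frac1{NK}\sum_{i,t}\{v_{ig}(t)-\mu_g\}^2\in(0,1],\qquad
\alpha_{km}=\frac1L\,\big|\{\ell:s_\ell(k)=s_\ell(m)\}\big|.
\]
Averaging over $(i,\ell)$ gives
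\begin{equation}\label{gram}
\z_k'\one=0,\qquad \z_k'\z_m/n=\alpha_{km}w_{h(m)}.
\end{equation}
We have $\alpha_{km}=0$ if $h(k)\ne h(m)$, and $\alpha_{km}=1/2+\beps_k'\beps_m/(2L)$ otherwise. Suppose that $\boldsymbol\phi\in\mathbb R^p$ has at most $M$ nonzero entries in the group of $j$, apart from $\phi_j$. Then \eqref{gram} and (E3) give
\begin{equation}\label{re}
\frac1n\Big\|\sum_k\phi_k\z_k\Big\|^2\geqslant\frac{w_{h(j)}}{2L}\Big\|\sum_{k:\,h(k)=h(j)}\phi_k\beps_k\Big\|^2\geqslant\frac{w_{h(j)}\phi_j^2}{4}.
\end{equation}
This proves (a).

For (b), let $W_{ij}(f_u)$ be the contrast \eqref{W} with $f_u$ in place of $\tf$. It vanishes if $j\notin u$. Fix $(i,\ell)$ and $k\in Z_p$, and consider the average over $\mathbf a$ of $(x_k-\mu_{h(k)})f_u(\x_u)$. The slots $s_\ell(j)$, $j\in u$, are distinct by (E1) and form an admissible set. By (E2), $\x_u$ runs uniformly over the full factorial of its levels. If $s_\ell(k)$ is not among these slots, then (E2) also makes $x_k$ independent of $\x_u$, and the average is zero. If $s_\ell(k)=s_\ell(j)$ with $j\in u$, then $x_k=x_j$ on these runs, and the average is $W_{ij}(f_u)$. In both cases it equals
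\[
\sum_{j\in\A_0}1\{s_\ell(k)=s_\ell(j)\}\,W_{ij}(f_u).
\]
The indicator does not depend on $i$, and the contrast does not depend on $\ell$. Summing over $u$ and averaging over $(i,\ell)$, we therefore obtain
\begin{equation}\label{cross}
\z_k'\ty/n=\sum_{j\in\A_0}\alpha_{kj}W_j,\qquad k\in Z_p.
\end{equation}
Let $b_0$ be the mean of $\ty$ and let $b_j=W_j/w_{h(j)}$. By \eqref{gram} and \eqref{cross}, the vector $\ty-b_0\one-\sum_{j\in\A_0}b_j\z_j$ is orthogonal to $\one$ and to every $\z_k$. This proves (b).

For (c), let $\bH$ and $\bH_\A$ be the orthogonal projections onto the column spaces of $(\one,\X)$ and $(\one,\X_\A)$. Then
\[
\RSS(\A)=\|\y-\bH\y\|^2+\|(\bH-\bH_\A)\y\|^2,\qquad \bH\ty=b_0\one+\sum_{j\in\A_0}b_j\z_j,
\]
and $\|\y-\ty\|\leqslant\sqrt n\eta$. If $\A\in\mathcal U_0$, then $(\bH-\bH_\A)\ty=\mathbf 0$, so $\|(\bH-\bH_\A)\y\|\leqslant\sqrt n\eta$. If $\A\in\mathcal U_1$, choose $j\in\A_0\setminus\A$. Then $(\bH-\bH_\A)\ty=\sum_k\phi_k\z_k$, where $\boldsymbol\phi$ is supported on $\A\cup\A_0$ and $\phi_j=b_j$. By (E1), inequality \eqref{re} applies, and since $w_{h(j)}\leqslant1$,
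\[
\|(\bH-\bH_\A)\y\|\geqslant\sqrt n\,(|W_j|/2-\eta)>\sqrt n\eta.
\]
This proves \eqref{sep}.

Finally, the sample covariance $\z_k'\y/n$ differs from \eqref{cross} by at most $\eta$. For $j\in\A_0$ its absolute value is at least $|W_j|-\eta$. For another input $k$ in the group of $j$, (E3) gives $|\beps_k'\beps_j|\leqslant L/\sqrt2$. Hence $\alpha_{kj}<6/7$, and the absolute value is at most $6|W_j|/7+\eta<|W_j|-\eta$. In a group without an active input it is at most $\eta$, which is less than $\min_j|W_j|-\eta$. Thus groupwise ranking succeeds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\eta\leqslant\tau$, since \eqref{mainbound} is trivial otherwise. Condition on groups, signs, and generators for which $\Ev$ occurs. For $j\in\A_0$, the contrasts $W_{1j},\ldots,W_{Nj}$ are independent, identically distributed, and bounded by $B$. The active inputs lie in distinct groups, so each point at which $\tf$ is evaluated in \eqref{W} is uniform on $[0,1]^{\A_0}$. Therefore
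\[
|EW_{1j}|=\Big|\int(x_j-1/2)\tf\,d\x\Big|\geqslant\tau-\eta/4\geqslant\tau/2.
\]
By \eqref{ball1}, $P(|W_j|\leqslant14\eta)\leqslant C(\eta+B/N)/\tau$. A union bound over $j$ and Theorem \ref{thm:exact}(c) give \eqref{mainbound}.

By \eqref{n0}, condition \eqref{runs} implies $N=n/n_0\geqslant C_0p_0B/(C\delta\tau)$. For large $C_0$, the last term of \eqref{mainbound} is then at most $\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:asy}]
Let $\kappa\to0$ be the larger of the two ratios in \eqref{asy}, and take $\delta=\kappa^{1/6}$. The first condition in \eqref{runs} holds for large $n$. The right side of the second is at most $C_0\kappa^{1/6}n=o(n)$. Also $n_0=o(n)$, by \eqref{n0} and $\tau\leqslant B$. For large $n$, the design with $N=\lfloor n/n_0\rfloor$ thus has between $n/2$ and $n$ runs, and Theorem \ref{thm:main} applies to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inf}]
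To prove \eqref{infbound} we may assume $\eta\leqslant\tau/4$. Fix $j\in\A_0$, so that $I_j(\tf)\geqslant\tau-2\eta\geqslant\tau/2$. Condition on groups, signs, and generators for which $\Ev$ occurs. For $k\in\A_0$, write $\mu_k$ for $\mu_{h(k)}$, and $\nu_k$ for the average over $v_{1,h(k)}$ in the variable $x_k$. These pairs are independent. Given the centers $\boldsymbol\mu$, the contrasts $W_{1j},\ldots,W_{Nj}$ are independent and identically distributed, and
\[
W_{1j}=\Big(\prod_{k\in\A_0}\nu_k\Big)\{(x_j-\mu_j)\tf\}.
\]
Put $\theta=E(|W_{1j}|\mid\boldsymbol\mu)$.

The operator $\bar\nu_k=E(\nu_k\mid\mu_k)$ integrates $x_k$ against a probability measure. For $u\subset\A_0$, put $F_u=(\prod_{k\in\A_0\setminus u}\bar\nu_k)\tf$. Expand the identity operator as $\prod_{k\in\A_0}\{(\mathrm{Id}-\bar\nu_k)+\bar\nu_k\}$. A product of more than $d$ factors $\mathrm{Id}-\bar\nu_k$ annihilates $\tf$, so
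\[
\tf=\sum_{w\subset\A_0,\,|w|\leqslant d}\ \sum_{u\subset w}(-1)^{|w\setminus u|}F_u .
\]
Thus $I_j(\tf)$ is bounded by a sum of at most $2^d\Lambda$ terms $I_j(F_u)$ with $j\in u$ and $|u|\leqslant d$. For each such $u$, averaging over the $\nu_k$ with $k\notin u$ and using Jensen's inequality gives $\theta\geqslant\theta_u(F_u)$. The function $F_u$ involves only the centers $\mu_k$ with $k\notin u$, so Lemma \ref{lem:many} applies conditionally on them. Omitting the terms with $I_j(F_u)=0$ and using subadditivity of the square root, we obtain
\[
E\big[\{I_j(\tf)/\theta\}^{1/2}\big]\leqslant2^d\Lambda\,C^d.
\]
Now apply \eqref{ball2} conditionally on $\boldsymbol\mu$ and take expectations:
\[
P(|W_j|\leqslant14\eta)\leqslant C(\eta\sqrt N+B/N)^{1/2}\,E\theta^{-1/2}\leqslant C^d\Lambda\left(\frac{\eta\sqrt N+B/N}{\tau}\right)^{1/2}.
\]
A union bound and Theorem \ref{thm:exact}(c) give \eqref{infbound}.

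With $C\geqslant1$ as in \eqref{infbound}, put $\Gamma=(4C^dp_0\Lambda/\delta)^2$ and $N=\lceil2\Gamma B/\tau\rceil\leqslant4\Gamma B/\tau$. If $\eta\leqslant\tau^{3/2}B^{-1/2}/(4\Gamma^{3/2})$, then $\eta\sqrt N+B/N\leqslant\tau/\Gamma$, and the last term of \eqref{infbound} is at most $\delta/4$. Since $\Lambda\geqslant\max\{p_0,2^d\}\geqslant2$, both $4\Gamma^{3/2}$ and $4\Gamma n_0/\{M\log(4p/M)\}$ are bounded by a fixed power of $\Lambda/\delta$. This gives the second statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $\Omega$ denote all the randomness of the procedure, including $\X$. Let $J$ be uniform on $\{p_0,\ldots,p\}$ and independent of $\Omega$. We use functions of the form
\begin{equation}\label{hard}
f(\x)=\frac B2\,\chi(x_1,x_J)+\frac{B}{2p_0}\sum_{k<p_0}x_k,\qquad \A_0=Z_{p_0-1}\cup\{J\}.
\end{equation}
Here $\chi$ takes the values $0$ and $1$ and is constant on the cells of a finite grid whose intervals are closed on the right.

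These functions are not smooth, but this is harmless. Extend $\chi$ to negative arguments by replacing them with $0$. Put $\chi_m(\cdot)=E\chi(\cdot-\mathbf U/m)$, where $\mathbf U$ has a smooth density with compact support in $(0,1)^2$. Then $\chi_m$ is smooth, takes values in $[0,1]$, and at each point equals $\chi$ for all large $m$. By dominated convergence, the success probability of the procedure and the integrals in Assumption \ref{as:cov} converge to those for $\chi$. It therefore suffices to bound the infimum over the functions \eqref{hard} that satisfy Assumption \ref{as:cov} with strict inequalities.

Let $\mathcal I$ be the mutual information between $J$ and $\y$ given $\Omega$. If $J$ were independent of $(\Omega,\y)$, the event $J\in\widehat\A$ would have probability at most $M/(p-p_0+1)$. The data processing inequality thus gives the list form of Fano's inequality,
\begin{equation}\label{fano}
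P(J\in\widehat\A)\leqslant\frac{\mathcal I+\log2}{\log\{(p-p_0+1)/M\}}.
\end{equation}

(a) Let $D=\lfloor B/(33\tau)\rfloor\geqslant B/(66\tau)$, and split $(1/2,1]$ into $D$ equal intervals. For one of them, say $T$, the number $n_T$ of runs with $x_1\in T$ has expectation at most $n/D$. Take $\chi=1\{x_1\in T,\ x_J>1/2\}$. The integral in Assumption \ref{as:cov} equals $B/(32D)>\tau$ for input $J$, and is at least $B/(24p_0)>\tau$ for the other active inputs. Given $\Omega$, the vector $\y$ takes at most $2^{n_T}$ values. Hence $\mathcal I\leqslant(n/D)\log2\leqslant46n\tau/B$. Some value of $J$ does no better than the average in \eqref{fano}, which proves (a).

(b) Split the range of $x_1$ into $D$ equal intervals and that of $x_J$ into two halves. Put $\vartheta=9\tau/B<1/2$. Independently of $(\Omega,J)$, give $\chi$ independent Bernoulli values on the $2D$ cells, with mean $1/2+\vartheta$ where $x_J>1/2$ and mean $1/2-\vartheta$ elsewhere. Let $D\to\infty$ with everything else fixed. The integral in Assumption \ref{as:cov} converges in probability to $B\vartheta/8>\tau$ for input $J$, and to $B/(24p_0)>\tau$ for the other active inputs.

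With probability tending to one, the entries of the first column lie in $n$ different intervals. In that case, given $(\Omega,J)$, the $n$ observed values of $\chi$ are independent Bernoulli variables with means $1/2\pm\vartheta$. Each has Kullback--Leibler divergence at most $4\vartheta^2$ from a fair coin. In the remaining case the information is at most $n\log2$. So $\mathcal I\leqslant4n\vartheta^2+o(1)=324n\tau^2/B^2+o(1)$. By \eqref{fano}, some realization of $(\chi,J)$ satisfies Assumption \ref{as:cov} strictly and has success probability at most the stated bound plus $o(1)$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:srs}]
Put $\A=Z_M\setminus\{2\}$, and let $\bQ$ be the projection onto the orthogonal complement of the columns of $(\one,\X_\A)$. Let $\z_k$ be column $k$ minus $\one/2$, and let $\mathbf e$ have entries $B\{(x_{i1}-1/2)^2-1/12\}$. Then $\bQ\y=\bQ\mathbf e+12\tau\bQ\z_2$. Adding an input $k\notin\A$ to $\A$ lowers the residual sum of squares by
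\[
G_k=(\z_k'\bQ\y)^2/\|\bQ\z_k\|^2.
\]
The vector $\z_2$ is independent of $\bQ\mathbf e$, and $\|\bQ\z_2\|^2/n\to1/12$ in probability. Hence $G_2=O_P(B^2+n\tau^2)$.

The entries of $\mathbf e$ have mean zero and are uncorrelated with every input. The law of large numbers and $\tau=o(B)$ give $\|\bQ\y-\mathbf e\|=o_P(B\sqrt n)$. So there is an absolute constant $c>0$ such that, with probability tending to one, at least $cn$ entries of $\bQ\y$ exceed $cB$ in absolute value. Condition on the first $M$ columns and suppose that this holds.

Let $m=\lfloor\min\{cn,(\log p)/7\}\rfloor$. Partition the runs into $m$ sets, each containing at least $cn/(2m)$ of these entries. For $k>M$, the contributions of the $m$ sets to $\z_k'\bQ\y$ are independent and symmetric. Each has variance at least $c^3B^2n/(24m)$ and fourth moment at most three times its squared variance. By the Paley--Zygmund inequality, each is at least $\{c^3B^2n/(48m)\}^{1/2}$ with probability at least $1/24$. Since $\|\bQ\z_k\|^2\leqslant n/4$, it follows that
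\[
P(G_k\geqslant c^3B^2m/12)\geqslant24^{-m}\geqslant p^{-1/2}.
\]
These $p-M$ events are conditionally independent, so one of them occurs with probability tending to one. As $m\to\infty$ and $n\tau^2=o(B^2m)$, with probability tending to one some $k>M$ has $G_k>G_2$. Then $\A\cup\{k\}\in\mathcal U_1$ fits better than $Z_M\in\mathcal U_0$, and \eqref{sep} fails.
\end{proof}

\section*{References}
\begin{description}
\item Arpe, J., and Mossel, E. (2008), ``Multiple Random Oracles Are Better Than One,'' arXiv:0804.3817.
\item Bingham, D., Sitter, R. R., and Tang, B. (2009), ``Orthogonal and Nearly Orthogonal Designs for Computer Experiments,'' \textit{Biometrika}, 96, 51--65.
\item Blais, E. (2009), ``Testing Juntas Nearly Optimally,'' in \textit{Proceedings of the 41st ACM Symposium on Theory of Computing}, 151--158.
\item Cornacchia, E., Mikulincer, D., and Mossel, E. (2025), ``Low-Dimensional Functions Are Efficiently Learnable under Randomly Biased Distributions,'' arXiv:2502.06443.
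\item DeVore, R. A., and Lorentz, G. G. (1993), \textit{Constructive Approximation}, Springer, Berlin.
\item DeVore, R., Petrova, G., and Wojtaszczyk, P. (2011), ``Approximation of Functions of Few Variables in High Dimensions,'' \textit{Constructive Approximation}, 33, 125--143.
\item Esseen, C. G. (1968), ``On the Concentration Function of a Sum of Independent Random Variables,'' \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 9, 290--308.
\item Fan, J., and Lv, J. (2008), ``Sure Independence Screening for Ultrahigh Dimensional Feature Space,'' \textit{Journal of the Royal Statistical Society, Series B}, 70, 849--911.
\item Fischer, E., Kindler, G., Ron, D., Safra, S., and Samorodnitsky, A. (2004), ``Testing Juntas,'' \textit{Journal of Computer and System Sciences}, 68, 753--787.
\item Gao, M., and Aragam, B. (2025), ``Optimality and Computational Barriers in Variable Selection under Dependence,'' arXiv:2510.03990.
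\item Guo, Y., Zhu, Z., and Fan, J. (2020), ``Best Subset Selection Is Robust Against Design Dependence,'' arXiv:2007.01478.
\item Jones, B., Lekivetz, R., Majumdar, D., Nachtsheim, C. J., and Stallrich, J. W. (2020), ``Construction, Properties, and Analysis of Group-Orthogonal Supersaturated Designs,'' \textit{Technometrics}, 62, 403--414.
\item Kalai, A. T., Samorodnitsky, A., and Teng, S.-H. (2009), ``Learning and Smoothed Analysis,'' in \textit{Proceedings of the 50th IEEE Symposium on Foundations of Computer Science}, 395--404.
\item Li, C., Chen, D., and Xiong, S. (2020), ``Linear Screening for High-Dimensional Computer Experiments,'' arXiv:2006.07640.
\item Li, K.-C., and Duan, N. (1989), ``Regression Analysis under Link Violation,'' \textit{The Annals of Statistics}, 17, 1009--1052.
\item Moon, H., Dean, A. M., and Santner, T. J. (2012), ``Two-Stage Sensitivity-Based Group Screening in Computer Experiments,'' \textit{Technometrics}, 54, 376--387.
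\item Morris, M. D. (1991), ``Factorial Sampling Plans for Preliminary Computational Experiments,'' \textit{Technometrics}, 33, 161--174.
\item Nagaev, S. V. (1965), ``Some Limit Theorems for Large Deviations,'' \textit{Theory of Probability and Its Applications}, 10, 214--235.
\item Petrov, V. V. (1975), \textit{Sums of Independent Random Variables}, Springer, Berlin.
\item Roy, S., Tewari, A., and Zhu, Z. (2022), ``High-Dimensional Variable Selection with Heterogeneous Signals: A Precise Asymptotic Perspective,'' arXiv:2201.01508.
\item Tyagi, H., and Vyb\'iral, J. (2018), ``Learning General Sparse Additive Models from Point Queries in High Dimensions,'' arXiv:1801.08499.
\item Watson, G. S. (1961), ``A Study of the Group Screening Method,'' \textit{Technometrics}, 3, 371--388.
\item Xiong, S. (2014), ``Better Subset Regression,'' \textit{Biometrika}, 101, 71--84.
\item Xu, C., and Chen, J. (2014), ``The Sparse MLE for Ultrahigh-Dimensional Feature Screening,'' \textit{Journal of the American Statistical Association}, 109, 1257--1269.
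\end{description}

\end{document}
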